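# THE ERROR BOUND CONSTANT OF DIFFERENTIABLE CONVEX INEQUALITIES AND THE NORM OF AN INVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $m$ differentiable convex inequalities $g(x)\le b$ that have one error bound constant valid for all right-hand sides $b$. Let $\mu$ be the least such constant, and let $\lambda$ be the least Lipschitz constant of a rule that assigns a feasible point to every $b$. Measure residuals in the $p$-norm, $1<p<\infty$, and errors in the $\infty$-norm. We show that the largest value of $\lambda/\mu$, with the number of variables unrestricted, has exact order $m^{(p-1)/p^2}$ for $p\le2$ and $m^{1/(p+2)}$ for $p\ge2$. No error norm gives a higher order. When errors and residuals are measured in the same $p$-norm, $\lambda=\mu$ for all such systems if and only if $p$ is $1$, $2$ or $\infty$. For every other $p$ the ratio can grow like a power of $m$, even for linear inequalities.

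AMS Subject Classifications: 90C25, 90C31, 65F35, 54C65

Key Words: Convex inequalities, condition number, error bound, Lipschitz selection

## SIGNIFICANCE AND EXPLANATION

An error bound guarantees that after a small change in the data some nearby point is feasible. It does not supply a single solution rule whose output always changes that little. For systems whose error bound is uniform in the right-hand side, we determine how much can be lost by asking for such a rule.

## 1. Introduction

For a nonsingular system of linear equations $Ax=b$, the number $\|A^{-1}\|$ does two jobs. It is the least constant in the error bound

$$\|x-A^{-1}b\|\le\|A^{-1}\|\,\|Ax-b\|, \tag{1.1}$$

and it is the Lipschitz constant of the solution as a function of $b$. Now let $g:R^n\to R^m$ be differentiable and convex, and consider

$$g(x)\le b. \tag{1.2}$$

Mangasarian [10] built a condition number for (1.2) on a substitute for $\|A^{-1}\|$ that does the first job. We ask how far his theorem can be strengthened so that the same constant does the second.

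Measure residuals in a $p$-norm and errors in a norm $\|\cdot\|$. Let $S(b)$ be the solution set of (1.2), and let $\mu(b)$ be the least constant such that

$$\operatorname{dist}(x,S(b))\le\mu(b)\,\|(g(x)-b)_+\|_p\quad\text{for all }x\in R^n. \tag{1.3}$$

Put $\mu(b)=\infty$ if $S(b)$ is empty or no such constant exists. An *inverse* of (1.2) is a map $s:R^m\to R^n$ with $s(b)\in S(b)$ for every $b$. Define

$$\mu:=\sup_{b\in R^m}\mu(b),\qquad \lambda:=\inf_{s}\ \sup_{b\ne b'}\frac{\|s(b)-s(b')\|}{\|b-b'\|_p}, \tag{1.4}$$

where $s$ ranges over all inverses. We call the system *regular* if $\mu<\infty$. Since $\mu\le\lambda$ (Lemma 2.1), only regular systems have Lipschitz inverses. For a regular system with errors in the $\infty$-norm, $\mu$ is exactly the supremum over $b$ of Mangasarian's constant (Remark 2.2). For other error norms he multiplies by a norm equivalence factor, whereas we keep the least constant.

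Error bounds such as those of Hoffman [5], Robinson [15], Mangasarian [10] and Klatte and Li [8] control the motion of the set $S(b)$, not of a chosen point in it. The usual way to choose a point is through the Steiner point [1, Chapter 9], at the cost of a factor depending on $n$. For choosing a point from every Euclidean convex body, a factor of order $\sqrt n$ is unavoidable [14]. Right inverses that are continuous, or pointwise Lipschitz on a dense set, are constructed in [6,11]. For underdetermined equations, obstructions to Lipschitz right inverses reduce to obstructions to linear ones [2,4]. These obstructions do not settle our question, because a regular system has unbounded feasible regions and every inequality may be oversatisfied. We know of no earlier determination of the ratio $\lambda/\mu$.

In Section 2 we show that $\lambda=\mu$ if $p=1$ or $p=\infty$, and also if both norms are Euclidean. For $1<p<\infty$ put

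$$\nu:=\max\Big\{2,\frac p{p-1}\Big\},\qquad \theta:=\frac1{p+\nu}=\begin{cases}(p-1)/p^2,&p\le2,\\ 1/(p+2),&p\ge2.\end{cases} \tag{1.5}$$

In Section 3 we prove $\lambda\le6m^\theta\mu$ for every error norm. In Section 4 we construct regular systems with $\lambda\ge m^\theta\mu/64$ for errors in the $\infty$-norm or the $1$-norm. Section 5 treats the setting of the condition number of [10], where one norm is used on both sides. It shows that $p=1,2,\infty$ are the only $p$-norms for which the ratio is bounded. The exponents obtained in that setting are not claimed to be sharp.

Our notation is as follows. Vector inequalities, $x_+$, $|x|$ and powers of vectors are taken componentwise, and $xy$ is the scalar product. The vector of ones is $e$, the $i$th coordinate vector is $e^i$, and $A_j$ is row $j$ of a matrix $A$. The exponent dual to $p$ is $p^*$, and $\mathbf E$ denotes expectation. Lipschitz constants refer to the $p$-norm on $R^m$ and the error norm on $R^n$.

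## 2. Inverses That Attain the Error Bound Constant

We say that $z\in R^n$ *covers* $r\in R^m$ if $\nabla g(y)z\le-r$ for all $y\in R^n$. This relation is preserved by nonnegative combinations of pairs $(z,r)$, by limits, and by decreasing $r$. Recession directions of this kind were used for error bounds by Deng [3].

**2.1 Lemma** (a) $\mu\le\lambda$.

(b) If the system is regular, each $r\ge0$ is covered by some $z(r)$ with $\|z(r)\|\le\mu\|r\|_p$.

(c) If $t:R^m_+\to R^n$ is $L$-Lipschitz and $t(r)$ covers $r$ for each $r\ge0$, then $\lambda\le L$.

**Proof** (a) Let $s$ be an $L$-Lipschitz inverse. Given $x$ and $b$, put $r=(g(x)-b)_+$ and $x^T=s(g(x)-Tr)$ for $T\ge1$. By convexity $x+(x^T-x)/T\in S(b)$. The distance of this point from $x$ is at most $L\|r\|_p+\|s(g(x))-x\|/T$. Let $T\to\infty$.

(b) By (1.3) there is $x^T\in S(g(0)-Tr)$ with $\|x^T\|\le\mu T\|r\|_p$. For each $y$,
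$$g(y)+\nabla g(y)(x^T-y)\le g(0)-Tr.$$
Hence any accumulation point of $x^T/T$ as $T\to\infty$ will serve as $z(r)$.

(c) Put $r=(g(0)-b)_+$ and $s(b)=t(r)$. Then $s$ is $L$-Lipschitz, and $g(s(b))\le g(0)+\nabla g(s(b))s(b)\le g(0)-r\le b$. □

**2.2 Remark** Let the system be regular and measure errors in the $\infty$-norm. The constant in [10, equation (2.4)] for $g-b$ is
$$\sup\{\|w\|_{p^*}\mid y\in S(b),\ w\ge0,\ w(g(y)-b)=0,\ \|w\nabla g(y)\|_1=1\}.$$
For $w,r\ge0$ we have $wr\le-w\nabla g(y)z(r)$, so

$$\|w\|_{p^*}\le\mu\|w\nabla g(y)\|_1. \tag{2.1}$$

Thus that constant is at most $\mu$. It is at least $\mu(b)$ by [10, Theorem 2.1 and Remark 2.2], which apply because $S(b-e)\neq\emptyset$. Its supremum over $b$ is therefore $\mu$.

If $\nabla g$ is bounded, (2.1) passes to all accumulation points of Jacobians, and Gordan's theorem gives the asymptotic constraint qualification of [10]. All our examples are regular and have bounded Jacobians. They therefore satisfy the hypotheses of [10, Theorem 2.1] at every right-hand side.

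The next theorem does not need regularity. Its proof inserts the error bound into the minimax proof of Kirszbraun's extension theorem [7,13].

**2.3 Theorem** Let both norms be Euclidean, let $x^0\in R^n$, and let $B\subset R^m$ be any set on which $\mu(b)\le\kappa<\infty$. Then there are points $s(b)\in S(b)$, $b\in B$, such that for all $b,b'\in B$

$$\|x^0-s(b)\|_2\le\kappa\|(g(x^0)-b)_+\|_2,\qquad \|s(b)-s(b')\|_2\le\kappa\|b-b'\|_2. \tag{2.2}$$

**Proof** Call a set of pairs $(b,x)$ with $g(x)\le b$ admissible if any two of them satisfy $\|x-x'\|_2\le\kappa\|b-b'\|_2$. Here $b$ need not lie in $B$. The set $\{(b,x^0)\mid b\ge g(x^0)\}$ is admissible. By Zorn's lemma it lies in a maximal admissible set $P$.

Fix $b\in B$ and finitely many pairs $(b^j,x^j)\in P$. For weights $a_j\ge0$ with sum $1$, put $\bar b=\sum a_jb^j$ and $\bar x=\sum a_jx^j$. Convexity gives $g(\bar x)\le\bar b$. By (1.3) there is $x\in S(b)$ with $\|x-\bar x\|_2\le\kappa\|b-\bar b\|_2$. Then

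$$\begin{aligned}\sum_ja_j\|x-x^j\|_2^2&=\|x-\bar x\|_2^2+\tfrac12\sum_{i,j}a_ia_j\|x^i-x^j\|_2^2\\&\le\kappa^2\Big(\|b-\bar b\|_2^2+\tfrac12\sum_{i,j}a_ia_j\|b^i-b^j\|_2^2\Big)=\kappa^2\sum_ja_j\|b-b^j\|_2^2.\end{aligned}$$

These points $x$ lie in a compact convex subset of $S(b)$ that does not depend on $a$. The difference between the first and last expressions is convex in $x$ and linear in $a$. The minimax theorem therefore gives one $x\in S(b)$ with $\|x-x^j\|_2\le\kappa\|b-b^j\|_2$ for every $j$.

By compactness of closed balls, some $x\in S(b)$ satisfies this inequality for all pairs in $P$. Maximality gives $(b,x)\in P$, and we set $s(b)=x$. The second inequality of (2.2) is admissibility. The first follows by comparison with the pair $(b+(g(x^0)-b)_+,\,x^0)\in P$. □

In particular, any linear system $Ax\le b$ has a solution rule, defined on all feasible right-hand sides, whose Euclidean Lipschitz constant is at most the Euclidean Hoffman constant of $A$.

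**2.4 Corollary** A regular system has $\lambda=\mu$ if both norms are Euclidean. The same holds for every error norm if $p=1$ or $p=\infty$.

**Proof** For the first statement take $B=R^m$ in Theorem 2.3. For the second apply Lemma 2.1(c) with $t(r)=\sum_ir_iz(e^i)$ if $p=1$, and with $t(r)=\|r\|_\infty z(e)$ if $p=\infty$. Lemma 2.1(a) gives the reverse inequality. □

**2.5 Example** The nearest feasible point cannot serve as $s(b)$ in Theorem 2.3. Let $g(x)=(-x_1-\varepsilon x_2,\,-x_1+\varepsilon x_2)$ with $\varepsilon>0$. Increasing $x_1$ shows that $\mu\le1$. For $b=-(1+\delta,1-\delta)$ with $|\delta|\le\varepsilon^2$, the point of $S(b)$ nearest the origin is $(1,\delta/\varepsilon)$. Its Lipschitz constant in $b$ is at least $1/(\sqrt2\,\varepsilon)$.

## 3. An Upper Bound for the Norm of an Inverse

For the remaining values of $p$ we cover the small components of a residual by a multiple of $z(e)$. The large components are covered one at a time if $p\le2$, and by random rounding if $p>2$.

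**3.1 Theorem** Let $1<p<\infty$. For every error norm and every regular system of $m$ differentiable convex inequalities, $\lambda\le6m^\theta\mu$.

**Proof** We construct the map $t$ of Lemma 2.1(c). Throughout, $d=\|r-r'\|_p$.

Suppose $p\le2$. Put $h=m^{-1/p^2}$, $y(r)=(r-h\|r\|_pe)_+$ and
$$t(r)=h\|r\|_p\,z(e)+\sum_iy_i(r)z(e^i).$$
Then $t(r)$ covers $r$. Each $y(r)$ has at most $h^{-p}$ nonzero components, so Hölder's inequality gives
$$\|y(r)-y(r')\|_1\le(2h^{-p})^{1-1/p}d+2h^{-p}hd\le4h^{1-p}d.$$
Hence $t$ has Lipschitz constant at most $\mu(hm^{1/p}+4h^{1-p})=5m^\theta\mu$.

Suppose $p>2$. For $y\ge0$ let $N$ have independent Poisson components with means $y_i^p$, and put
$$f(y)=\mathbf E\,z(N^{1/p}).$$
Since $\|z(N^{1/p})\|\le\mu(eN)^{1/p}$, this series is an entire function of the means. Jensen's inequality gives

$$\mathbf E\|z(N^{1/p})\|^2\le\mu^2\|y\|_p^2. \tag{3.1}$$

For $y_i>0$ we have $\mathbf E(N_i+1)^{-1}=(1-\exp(-y_i^p))/y_i^p\le y_i^{-p}$. By Jensen's inequality again,
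$$1+\mathbf EN_i^{1/p}\ge\mathbf E(N_i+1)^{1/p}\ge y_i.$$
Thus $z(e)+f(y)$ covers $y$.

For $y>0$ and $\delta\in R^m$, termwise differentiation gives
$$\nabla f(y)\delta=\mathbf E\Big[z(N^{1/p})\sum_i\frac{p\,\delta_i(N_i-y_i^p)}{y_i}\Big].$$
The inner sum has mean zero and variance $p^2\sum_i\delta_i^2y_i^{p-2}\le p^2\|y\|_p^{p-2}\|\delta\|_p^2$. By (3.1) and the Cauchy–Schwarz inequality, on $\{y\ge0\mid\|y\|_p\le\rho\}$ the map $f$ is bounded by $\mu\rho$ and is $\mu p\rho^{p/2}$-Lipschitz.

Define $t(0)=0$ and, for $r\ne0$,
$$t(r)=\frac{\|r\|_p}{\rho}\Big(z(e)+f\Big(\frac{\rho r}{\|r\|_p}\Big)\Big).$$
Then $t$ is continuous and $t(r)$ covers $r$. The vectors $r/\|r\|_p$ and $r'/\|r'\|_p$ are at distance at most $2d/\|r\|_p$. Hence
$$\|t(r)-t(r')\|\le\mu\big(m^{1/p}/\rho+1+2p\rho^{p/2}\big)d.$$
With $\rho=(m^\theta/p)^{2/p}$ the bracket equals $p^{2/p}m^\theta+1+2m^\theta\le6m^\theta$. □

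## 4. A Matching Lower Bound

We need two lemmas. The first allows homogeneous side conditions to be imposed without losing regularity. Let $A$ and $C$ be matrices with $n$ columns, where $A$ has $m$ rows. A *solution map* for $(A,C)$ is a map $x:R^m\to R^n$ with
$$x(0)=0,\qquad Ax(r)\ge r,\qquad Cx(r)\ge0\quad\text{for all }r.$$

**4.1 Lemma** Measure errors in a $q$-norm, $1\le q\le\infty$. Suppose that

(i) for each $r\ge0$ with $\|r\|_p=1$ there is $x$ with $Ax\ge r$, $Cx\ge0$ and $\|x\|_q\le\kappa$;

(ii) no solution map for $(A,C)$ is $L$-Lipschitz.

Then for large $M$ each of the systems

$$-Ax\le b,\qquad -MCx-\sigma e\le b', \tag{4.1}$$

$$-Ax\le b,\qquad \log\sum_j\exp(-MC_jx)-\sigma\le b' \tag{4.2}$$

in the variables $(x,\sigma)\in R^{n+1}$ has $\mu\le\kappa+1$ and $\lambda\ge L$. If $C=0$, the system $-Ax\le b$ has $\mu\le\kappa$ and $\lambda\ge L$.

**Proof** A point with residual $(r,r')\ge0$ becomes feasible if we add to $x$ the suitably scaled vector from (i), and add $\|r'\|_\infty$ to $\sigma$. This bounds $\mu$.

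Suppose that $L$-Lipschitz inverses $s_M$ exist for arbitrarily large $M$. Put $T=1+M\|s_M(0)\|_q$ and
$$(x_M(r),\sigma_M(r))=T^{-1}s_M(-Tr,0).$$
These maps are $L$-Lipschitz and have norm at most $1/M$ at $r=0$. For either system they satisfy $Ax_M(r)\ge r$ and $Cx_M(r)\ge-\sigma_M(r)e/M$. By the Arzelà–Ascoli theorem, a subsequence of the $x_M$ converges to an $L$-Lipschitz solution map. This contradicts (ii). For the last statement omit $\sigma$ and the added inequalities. □

The second lemma is the main step. It shows that a map which nearly dominates sparse vectors, without being large in most components, must have large diagonal derivatives. Estimating the trace of a derivative is a familiar device for equations [2]. Here averaging over sparse supports takes the place of the missing equation.

**4.2 Lemma** Let $x:R^m\to R^n$ be Lipschitz, let $u(r)=Ux(r)$ for an $m\times n$ matrix $U$, and let $k$ be an integer with $1\le k\le m/2$. For each set $I$ of $k$ indices let $Q_I$ be the cube of vectors in $[0,1]^m$ supported in $I$. Suppose that

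$$\sum_{i\in I}(r_i-u_i(r))\le\frac k8,\qquad\|u(r)\|_1\le\frac m{16}\qquad\text{for all }I\text{ and all }r\in Q_I. \tag{4.3}$$

Then for some $I$ there is a relative interior point of $Q_I$ at which the restriction of $x$ to $Q_I$ is differentiable and

$$\sum_{i\in I}\Big|\frac{\partial u_i}{\partial r_i}\Big|\ge\frac k4. \tag{4.4}$$

**Proof** Choose $I$ uniformly at random, and then $r$ uniformly in $Q_I$. By Rademacher's theorem the restriction of $x$ is almost surely differentiable at $r$. Let $r^{(i)}$ be $r$ with component $i$ replaced by zero. Integration by parts in each $r_i$ gives
$$\mathbf E\sum_{i\in I}(1-r_i)\frac{\partial u_i}{\partial r_i}(r)=\mathbf E\sum_{i\in I}u_i(r)-\mathbf E\sum_{i\in I}u_i(r^{(i)}).$$
By (4.3) the first term on the right is at least $k/2-k/8$.

For the second term choose $i$ uniformly in $I$. Given $I\setminus\{i\}$ and $r^{(i)}$, the index $i$ is uniform among $m-k+1\ge m/2$ indices. By (4.3) the conditional mean of $u_i(r^{(i)})$ is at most $1/8$, so the second term is at most $k/8$.

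The left side is therefore at least $k/4$. Since $0\le1-r_i\le1$, (4.4) holds with positive probability. □

If $x$ is an $L$-Lipschitz solution map, and $D$ is the $n\times k$ Jacobian of its restriction at the point supplied by the lemma, then

$$\|x(r)\|\le Lk^{1/p}\ \text{ on every }Q_I,\qquad\|D\epsilon\|\le Lk^{1/p}\ \text{ for all }\epsilon\in\{-1,1\}^I. \tag{4.5}$$

**4.3 Theorem** (Lower bound) Let $1<p<\infty$ and $m\ge2$. There is a regular system of $m$ inequalities with
$$\lambda\ge\frac{m^\theta}{64}\,\mu$$
in each of the following cases.

(a) Errors are measured in the $1$-norm and all inequalities are linear.

(b) Errors are measured in the $\infty$-norm, $m-1$ inequalities are linear, and one is differentiable and convex.

**Proof** (a) Let the columns of $A$ be all nonnegative vectors of $p$-norm at most $1$ whose components are multiples of $1/(2m)$. Let $C=0$. If $r\ge0$ and $\|r\|_p=1$, rounding $r/2$ upward gives a column of $A$. Hence condition (i) of Lemma 4.1 holds with $\kappa=2$.

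We claim that if a solution map $x$ is $L$-Lipschitz, then

$$L\ge m^\theta/16. \tag{4.6}$$

Put $u=Ax$, so that $u(r)\ge r$ and $\|u(r)\|_p\le\|x(r)\|_1$. These inequalities give $L\ge1$, so we may assume $m^\theta\ge2$. Let $k=\lfloor m^{\nu\theta}\rfloor$. Then
$$(m/k)^{1/p}\ge m^\theta,\qquad k^{1/\nu}\ge m^\theta/2,\qquad k\le m/2.$$
Suppose that (4.6) fails. On every $Q_I$ we have $\|u(r)\|_1\le m^{1-1/p}Lk^{1/p}\le m/16$, so Lemma 4.2 applies.

Each column of $A$, restricted to $I$, has $2$-norm at most $k^{(1/2-1/p)_+}$. With $\epsilon$ a uniformly random sign vector we obtain

$$\begin{aligned}\frac k4&\le\sum_j\sum_{i\in I}|A_{ij}||D_{ji}|&&\text{(by (4.4))}\\&\le k^{(1/2-1/p)_+}\sum_j\|D_j\|_2&&\text{(by Cauchy–Schwarz)}\\&\le2k^{(1/2-1/p)_+}\,\mathbf E\|D\epsilon\|_1&&\text{(by Khinchin's inequality }\|a\|_2\le2\mathbf E|a\epsilon|)\\&\le2Lk^{1-1/\nu}&&\text{(by (4.5)).}\end{aligned}$$

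Thus $L\ge k^{1/\nu}/8\ge m^\theta/16$, a contradiction. This proves (4.6), for $m=1$ as well. Lemma 4.1 now gives $\mu\le2$ and $\lambda\ge m^\theta/17$ for the system $-Ax\le b$.

(b) Take the matrix $A$ of part (a) with $m-1$ rows, and let $n$ be its number of columns. Let the rows of $J$ be all sign vectors in $R^n$, so that $\|Jx\|_\infty=\|x\|_1$. Choose a left inverse $J^+$ of $J$, and a matrix $C$ such that $Cy\ge0$ exactly when $y$ is in the range of $J$.

The solution maps for $(AJ^+,C)$ are the maps $Jx(r)$, where $x$ is a solution map for $(A,0)$. Norms and Lipschitz constants are preserved. By Lemma 4.1, the corresponding system (4.2) has $\mu\le3$ and $\lambda\ge(m-1)^\theta/17$ for large $M$. Since $\theta\le1/4$, we have $(m-1)^\theta/51\ge m^\theta/64$. □

**4.4 Remark** Messerschmidt [12] asked whether every Banach space with a closed generating cone $P$ has a Lipschitz map $y\mapsto y^+$ with $y^+\in P$ and $y^+-y\in P$. Part (a) with $p=2$ gives a counterexample, for which we make no claim of priority.

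Give $R^m\times R^n$ the norm $\|r\|_2+\|x\|_1$ and the cone $\{(r,x)\mid x\ge0,\ |r|\le Ax\}$. Each $r$ has an $x'\ge0$ with $Ax'\ge|r|$ and $\|x'\|_1\le2\|r\|_2$, and
$$(r,x)=(r,x'+x_+)-(0,x'+(-x)_+).$$
So the $\ell_2$-sum of these spaces over $m$ has a closed generating cone. Take $(r,0)$ in the $m$th summand. If the $m$th component of $(r,0)^+$ is $(r',x)$, then $|r'|\le Ax$ and $|r'-r|\le Ax$, so $2Ax\ge r$. The Lipschitz constant of $y\mapsto y^+$ would thus be at least $m^{1/4}/34$ for every $m$.

## 5. Lower Bounds in the Norm of the Condition Number

The condition number of [10] uses the same norm for errors and residuals. We now treat that case by linear systems whose size, unlike in Section 4, is proportional to $m$ in both dimensions.

We use the sign-matrix form of Kashin's theorem [9]. There is an absolute constant $K\ge1$ such that for all large $m$ some $m\times2m$ matrix $H$ with entries $\pm1$ satisfies

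$$\|wH\|_1\ge K^{-1}m\|w\|_2,\qquad\|wH\|_2\le K\sqrt m\,\|w\|_2\qquad\text{for all }w\in R^m. \tag{5.1}$$

In fact a random sign matrix does so with probability tending to one.

**5.1 Lemma** Let $2\le p<\infty$ and measure errors in the $q$-norm, $2<q\le\infty$. For large $m$ the system $-Hx\le b$ is regular and has
$$\lambda\ge\frac{m^{\eta}}{64K^2}\,\mu,\qquad\eta=\frac1p\Big(\frac12-\frac1q\Big).$$

**Proof** Scaling does not change $\lambda/\mu$, so let $A=\alpha H$ with $\alpha=m^{1/q-1/2-1/p}$, and let $C=0$. By (5.1) and separation, each $y\in R^m$ equals $Hx$ for some $x$ with $\|x\|_\infty\le K\|y\|_2/m$. Since $\|r\|_2\le m^{1/2-1/p}\|r\|_p$, condition (i) of Lemma 4.1 holds with $\kappa=2K$.

Suppose that $x$ is an $L$-Lipschitz solution map with $L=m^\eta/(32K)$. Let $u=Ax$ and $k=\lfloor m^{1/2+1/q}\rfloor$. Then $k\le m/2$ for large $m$, and $L(k/m)^{1/p}\le1/(32K)$. On every $Q_I$ we have $u(r)\ge r$ and, by (5.1) and (4.5),
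$$\|u(r)\|_1\le\alpha Km\|x(r)\|_2\le2KmL(k/m)^{1/p}\le m/16.$$
So Lemma 4.2 applies. By (4.5) each row of $D$ has $1$-norm at most $Lk^{1/p}$. Hence
$$\frac k4\le\alpha\sum_j\|D_j\|_1\le2m^{1/2+1/q}L(k/m)^{1/p}\le\frac k8.$$
This contradiction proves condition (ii), and Lemma 4.1 completes the proof. □

For $p=2$ and $q=\infty$, the worst order $m^{1/4}$ is thus already reached by a typical $m\times2m$ sign matrix.

**5.2 Lemma** Let $1<p<2$ and measure errors in the $p$-norm. For large $m$ there is a regular system of $6m+1$ linear inequalities in $4m+2$ variables with
$$\lambda\ge\frac{m^\eta}{96K^2}\,\mu,\qquad\frac1\eta=p+\frac{p^2}{(p-1)(2-p)}.$$

**Proof** Put $\ell=m^\eta$, $h=\ell^{-2/(2-p)}$, $k_0=m\ell^{-p}$ and $k=\lfloor k_0\rfloor$. Then

$$h^{p/2-1}=h^{p-1}k_0^{1-1/p}=(m/k_0)^{1/p}=\ell, \tag{5.2}$$

and $k_0/2\le k\le m/2$ for large $m$. Take variables $x=(u,v,y,\tau)\in R^m\times R^m\times R^{2m}\times R$. Let $Ax=u+v$, and let $Cx\ge0$ express
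$$v\ge0,\qquad ev\le h^{1-p}\tau,\qquad y=\ell m^{-1/p}uH.$$
By (5.1) and Hölder's inequality, the last equation implies

$$\frac{\ell}{2K}\|u\|_2\le\|y\|_p\le2K\ell\|u\|_2. \tag{5.3}$$

Given $r\ge0$ with $\|r\|_p=1$, take $u_i=\min\{r_i,h\}$, $v=r-u$ and $\tau=1$. Then $ev\le h^{1-p}$ and $\|u\|_2\le h^{1-p/2}=1/\ell$. So condition (i) of Lemma 4.1 holds with $\kappa=2K+3$.

Suppose that $x$ is an $L$-Lipschitz solution map with $L=\ell/(16K)$. By (4.5) and (5.2), on every $Q_I$,
$$\sum_{i\in I}(r_i-u_i)\le ev\le h^{1-p}Lk_0^{1/p}=\frac{Lk_0}\ell\le\frac k8,\qquad\|u\|_1\le m^{1-1/p}Lk_0^{1/p}\le\frac m{16}.$$
So Lemma 4.2 applies. However, (5.3) applied to differences shows that each $u_i$ has Lipschitz constant at most $2KL/\ell=1/8$. This contradicts (4.4). Hence, for large $M$, the system (4.1) has $\lambda\ge\ell/(16K)$ and $\mu\le2K+4\le6K$. □

**5.3 Theorem** Measure errors and residuals in the same $p$-norm, $1\le p\le\infty$. The following are equivalent.

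(a) $p$ is $1$, $2$ or $\infty$.

(b) $\lambda=\mu$ for every regular system of differentiable convex inequalities.

(c) $\lambda/\mu$ is bounded over all regular systems of linear inequalities.

For every other $p$ there are $c,\eta>0$ such that, for all large $m$, some regular linear system with $O(m)$ inequalities and variables has $\lambda\ge c\,m^\eta\mu$.

**Proof** Corollary 2.4 shows that (a) implies (b), and (b) plainly implies (c). The last statement is Lemma 5.2 if $1<p<2$, and Lemma 5.1 with $q=p$ if $2<p<\infty$. It shows that (c) implies (a). □
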